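\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conclusion}{Conclusion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Short Proof of Stationarity for a Divergence-Based Proximal Point
Algorithm with Application to Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum divergence estimators can be computed by a proximal point algorithm,
due to Al Mohamad and Broniatowski, which extends the EM algorithm. Their main
result states that its limit points are stationary, even if the proximal term
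is not identifiable and the objective is not differentiable. We prove this in a
few lines by writing down, around any nonstationary point, a neighborhood that
contains at most one iterate. The proof extracts no subsequence, takes no limit
along the iterates and uses no subdifferential calculus. It gives Fr\'echet
stationarity, which is stronger than the original conclusion. For the
two-component Gaussian mixture it also covers limit points on the boundary of
the parameter set.
\end{abstract}

\section*{Introduction}
Each step of the EM algorithm maximizes the log-likelihood minus a penalty for
changing the conditional law of the unobserved labels. EM is therefore a
proximal point method, and it was studied as such by Tseng \cite{Tseng} and by
Chr\'etien and Hero \cite{CH}. To gain robustness, Al Mohamad and Broniatowski
\cite{AB} keep the penalty and minimize an estimated $\varphi$-divergence
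between the model $(p_\phi)_{\phi\in\Phi}$ and the law of the sample
$y_1,\dots,y_n$. One of their objectives is the dual estimate
\begin{equation}\label{eq:dual}
F(\phi)=\sup_{\xi\in\Phi}\left\{
\int\varphi'\Big(\frac{p_\phi(y)}{p_\xi(y)}\Big)p_\phi(y)\,dy
-\frac1n\sum_{i=1}^n\varphi^{\#}\Big(\frac{p_\phi(y_i)}{p_\xi(y_i)}\Big)\right\},
\qquad \varphi^{\#}(t)=t\varphi'(t)-\varphi(t).
\end{equation}
Another has no supremum and uses a kernel density estimate in place of $p_\xi$.

Two features complicate the analysis. A supremum such as \eqref{eq:dual} need
not be differentiable. Moreover, in a mixture the penalty can vanish at two
distinct parameters, so a small penalty does not force a small step. The main
result of \cite{AB}, their Proposition~4, is that limit points are stationary
nonetheless. Its proof extracts two nested subsequences, shows that their limits
have the same conditional densities, and differentiates the penalty under the
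integral sign. It then passes to the limit in the optimality condition, using a
sum rule for subgradients and their outer semicontinuity.

Several earlier results are close to this one. Chr\'etien and Hero
\cite[Theorem~3.2.1 and Corollary~3.2.2]{CH} show, for a smooth coercive
likelihood, that a limit point solves its own proximal subproblem. They conclude
by noting that the penalty has zero gradient at its minimum, a remark that we
borrow. The shortest argument we know, and the closest to ours, is that of
Razaviyayn, Hong and Luo \cite[Theorem~1]{RHL} for majorization-minimization
algorithms; see also \cite{BP,Lange}. It uses a single subsequence and concludes
with directional stationarity. For the proximal gradient algorithm, Fr\'echet
stationarity of limit points is proved in \cite[Theorem~4]{Pauwels}.

We argue from a nonstationary point instead of from the sequence. Excluding such
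a point through a uniform decrease of the objective near it is a classical idea,
which we take from Polak \cite{Polak}. Our contribution is to observe that here
the neighborhood can be written in one line, and that the algorithm visibly
cannot enter it twice. No convergence theorem, and no lemma of \cite{AB}, is
needed.

Sect.~1 describes the algorithm. Sect.~2 proves the result and compares the
proof with the earlier ones. Sect.~3 treats weighted penalties, locally solved
steps and the Gaussian mixture.

\section{A Description of the Algorithm}
\subsection{Context and Notations}
Let $\Phi\subset\mathbb{R}^d$ be the parameter set and $F:\Phi\to\mathbb{R}$ the
estimated divergence, written $\hat D_\varphi(p_\phi,p_{\phi_T})$ in \cite{AB}.
Its particular form plays no role. Each observation $y_i$ has a hidden label in
a measure space $(\mathcal{X},dx)$, whose conditional density $h_i(x|\phi)$
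given $y_i$ is positive almost everywhere. We write $\nabla_1$ for the gradient
in the first argument.

\subsection{The Proximal Recurrence}
Given a function $\psi\ge0$ with $\psi(1)=0$, put
\[
D_\psi(\phi,\theta)=\frac1n\sum_{i=1}^n\int_{\mathcal{X}}
\psi\Big(\frac{h_i(x|\phi)}{h_i(x|\theta)}\Big)h_i(x|\theta)\,dx .
\]
Starting from $\phi^0\in\Phi$, the algorithm of \cite{AB} chooses
\begin{equation}\label{eq:algo}
\phi^{k+1}\in\argmin_{\phi\in\Phi}\big\{F(\phi)+D_\psi(\phi,\phi^k)\big\}.
\end{equation}
EM is the case $F(\phi)=-\frac1n\sum_i\log p_\phi(y_i)$ and
$\psi(t)=-\log t+t-1$. From the formula for $D_\psi$, Sect.~2 retains only
\begin{equation}\label{eq:D}
D_\psi\ge0,\qquad D_\psi(\theta,\theta)=0\quad\text{for all }\theta\in\Phi .
\end{equation}

\section{Convergence Properties of \texorpdfstring{$\phi^k$}{phi k}}
Let $\Phi^0=\{\phi\in\Phi:F(\phi)\le F(\phi^0)\}$. As in \cite{AB,AB2},
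subgradients are those of Rockafellar and Wets \cite[Definition~8.3]{RW}.

\begin{definition}\label{def}
Let $\phi^*\in\Phi$. We write $v\in\hat\partial F(\phi^*)$ if, for each
$\varepsilon>0$,
\[
F(\alpha)\ge F(\phi^*)+\langle v,\alpha-\phi^*\rangle-\varepsilon\|\alpha-\phi^*\|
\quad\text{for all }\alpha\in\Phi\text{ close enough to }\phi^*.
\]
We write $v\in\partial F(\phi^*)$ if there are $\theta^j\to\phi^*$ and
$v^j\to v$ with $F(\theta^j)\to F(\phi^*)$ and $v^j\in\hat\partial F(\theta^j)$.
The point $\phi^*$ is Fr\'echet stationary if $0\in\hat\partial F(\phi^*)$.
\end{definition}

A Fr\'echet stationary point satisfies $0\in\partial F(\phi^*)$: take constant
sequences. If it is an interior point at which $F$ is differentiable, then
$\nabla F(\phi^*)=0$: take $\alpha=\phi^*-t\nabla F(\phi^*)$ with
$t\downarrow0$.

We use the assumptions of \cite{AB}, with their original labels.
\begin{itemize}
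\item[A1.] $F$ is continuous on $\Phi$, and both $D_\psi$ and $\nabla_1D_\psi$
exist and are continuous on $\Phi\times\Phi$.
\item[AC.] $F$ has a continuous gradient on $\Phi$.
\item[A2.] $\Phi^0$ is compact and contained in $\inte(\Phi)$.
\end{itemize}
The following statement contains Proposition~4 of \cite{AB}.

\begin{proposition}\label{prop:main}
Under A1 and A2, every limit point $\phi^*$ of a sequence generated by
\eqref{eq:algo} is Fr\'echet stationary. In particular
$0\in\partial F(\phi^*)$, and $\nabla F(\phi^*)=0$ if AC holds.
\end{proposition}

\begin{proof}
By \eqref{eq:algo} and $D_\psi\ge0$,
\begin{equation}\label{eq:key}
F(\phi^{k+1})\le F(\alpha)+D_\psi(\alpha,\phi^k)
\qquad\text{for all }\alpha\in\Phi,\ k\ge0 .
\end{equation}
The choice $\alpha=\phi^k$ shows that $F(\phi^k)$ is nonincreasing. By A2, all
limit points thus lie in $\Phi^0\subset\inte(\Phi)$.

Suppose that $\phi^*\in\inte(\Phi)$ is not Fr\'echet stationary. Then, for some
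$\varepsilon>0$, there are points $\alpha$ arbitrarily close to $\phi^*$ with
$F(\alpha)+\varepsilon\|\alpha-\phi^*\|<F(\phi^*)$. The differentiable function
$D_\psi(\cdot,\phi^*)$ attains its minimum $0$ at $\phi^*$, so
$D_\psi(\alpha,\phi^*)=o(\|\alpha-\phi^*\|)$. We can therefore fix $\alpha$ and
a number $c$ such that $\phi^*$ belongs to
\begin{equation}\label{eq:U}
U=\{\theta\in\Phi:\ F(\alpha)+D_\psi(\alpha,\theta)<c<F(\theta)\},
\end{equation}
which is open in $\Phi$ by A1. If $\phi^k\in U$, then $F(\phi^{k+1})<c$ by
\eqref{eq:key}, so no later iterate lies in $U$. Hence $\phi^*$ is not a limit
point.
\end{proof}

\begin{remark}
The proof uses A2 only to place the limit points in $\inte(\Phi)$. Compactness
serves to ensure that limit points exist, and that \eqref{eq:algo} can be solved.
For the latter, let $\phi^k\in\Phi^0$. The continuous function
$F+D_\psi(\cdot,\phi^k)$ has a minimum over $\Phi^0$, which is at most
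$F(\phi^k)\le F(\phi^0)$, and it exceeds $F(\phi^0)$ outside $\Phi^0$.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
None of the steps of the proof in \cite{AB} listed in the Introduction remains.
The proof in \cite{RHL} reads as follows in our notation:
\begin{itemize}
\item[(i)] prove that $F(\phi^k)$ is nonincreasing;
\item[(ii)] extract $\phi^{k_j}\to\phi^*$ and interlace the indices to get
$F(\phi^{k_{j+1}})\le F(\phi^{k_j+1})\le F(\alpha)+D_\psi(\alpha,\phi^{k_j})$;
\item[(iii)] pass to the limit for every $\alpha$, so that $\phi^*$ minimizes
$F+D_\psi(\cdot,\phi^*)$;
\item[(iv)] write the directional optimality condition of this problem, and
transfer it to $F$ by a tangency assumption.
\end{itemize}
We keep (i), and our choice of $\alpha$ is a contrapositive form of (iv) without
directional derivatives. Steps (ii) and (iii) are replaced by the set
\eqref{eq:U}, which involves one comparison point and one step of the algorithm.
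Since the proof in \cite{RHL} is already short, the saving over it is modest.
\end{remark}

\begin{remark}
The conclusion of \cite[Theorem~1]{RHL} is that the lower directional
derivatives of $F$ at $\phi^*$ are nonnegative. For continuous $F$ this does not
imply $0\in\partial F(\phi^*)$, so Proposition~\ref{prop:main} does not follow by
quoting that theorem, although it can be deduced from step (iii). Indeed, let
\[
F(s,t)=-s+2\sqrt{|t-s^2|}.
\]
Its derivative at the origin in the direction $(a,b)$ is $+\infty$ if $b\ne0$,
and $2|a|-a\ge0$ if $b=0$. Along the curve $r\mapsto(s+r,\,t+2sr+r^2)$, however,
$F$ equals $F(s,t)-r$. Every $v\in\hat\partial F(s,t)$ thus satisfies
$v_1+2sv_2=-1$, and so every $v\in\partial F(0,0)$ has $v_1=-1$.
\end{remark}

The set $U$ does not depend on the sequence, and its construction needs much
less than A1. We record what the proof has shown.

\begin{proposition}\label{prop:local}
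Let $D_\psi$ be any function satisfying \eqref{eq:D}. Let $\phi^*\in\Phi$,
possibly on the boundary, and assume that
\begin{itemize}
\item[B1.] $F$ is lower semicontinuous at $\phi^*$;
\item[B2.] $D_\psi(\alpha,\cdot)$ is upper semicontinuous at $\phi^*$ for each
$\alpha\in\Phi$;
\item[B3.] $D_\psi(\alpha,\phi^*)=o(\|\alpha-\phi^*\|)$ as $\alpha\to\phi^*$ in
$\Phi$.
\end{itemize}
If $\phi^*$ is not Fr\'echet stationary, it has a neighborhood $U$ in $\Phi$
such that every sequence satisfying \eqref{eq:key} has $\phi^k\in U$ for at most
one index $k$.
\end{proposition}

\begin{proof}
B3 provides $\alpha$ and $c$ as before, and B1 and B2 make \eqref{eq:U} a
neighborhood of $\phi^*$. The monotonicity of $F(\phi^k)$ and the last step of
the previous proof use only \eqref{eq:D} and \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor}
Assume A1, AC and A2, and let $\varepsilon>0$. There is an integer $N$ such that
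every run of \eqref{eq:algo}, started anywhere in $\Phi^0$ and with any choice
of minimizers, has $\|\nabla F(\phi^k)\|\ge\varepsilon$ for at most $N$ indices
$k$.
\end{corollary}

\begin{proof}
Such a run stays in $\Phi^0$. The compact set
$\{\phi\in\Phi^0:\|\nabla F(\phi)\|\ge\varepsilon\}$ contains no Fr\'echet
stationary point, so finitely many sets of the form \eqref{eq:U} cover it. Each
of them is visited at most once.
\end{proof}

\section{Case studies}
\subsection{An algorithm with a weighted proximal term}
Assume A1 and A2, and replace $D_\psi$ at step $k$ by $\beta_kD_\psi$, where
$0\le\beta_k\le B$. Then \eqref{eq:key} holds with $BD_\psi$ in place of
$D_\psi$, so every limit point is again Fr\'echet stationary.

Suppose also that $\beta_k\to0$. If $\phi^*$ is not a global minimizer of $F$,
choose $\alpha$, $c$ and $b>0$ with
$F(\alpha)+bD_\psi(\alpha,\phi^*)<c<F(\phi^*)$. For large $k$, \eqref{eq:key}
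holds with $bD_\psi$, and from then on the corresponding set \eqref{eq:U} is
visited at most once. Every limit point is thus a global minimizer. This
recovers the result of \cite[Sect.~3.1]{AB}, itself modeled on
\cite[Theorem~3.2.4]{CH}.

\subsection{An algorithm with locally solved steps}
Proposition~4 of \cite{AB} is stated for the exact recurrence \eqref{eq:algo}.
Its proof also applies to local minimizers that do not increase the penalized
objective, and for these \eqref{eq:key} may fail. For completeness we treat this
variant too. Here we follow the plan of \cite{AB}, but the vanishing of the
gradient at a minimum replaces their computation with conditional densities.

\begin{proposition}
Assume A1 and A2. Suppose that each $\phi^{k+1}$ is a local minimizer of
$F+D_\psi(\cdot,\phi^k)$ with
$F(\phi^{k+1})+D_\psi(\phi^{k+1},\phi^k)\le F(\phi^k)$. Then every limit point
$\phi^*$ satisfies $0\in\partial F(\phi^*)$, and $\nabla F(\phi^*)=0$ if AC
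holds.
\end{proposition}

\begin{proof}
The iterates stay in $\Phi^0$, where $F$ is bounded, so
$D_\psi(\phi^{k+1},\phi^k)\to0$ by telescoping. Put
$v^k=-\nabla_1D_\psi(\phi^{k+1},\phi^k)$. Local minimality and a first-order
expansion of $D_\psi(\cdot,\phi^k)$ give $v^k\in\hat\partial F(\phi^{k+1})$.

On $\Phi^0\times\Phi^0$, a zero of $D_\psi$ is an interior minimum in the first
argument, hence a zero of $\nabla_1D_\psi$. For each $\varepsilon>0$, $D_\psi$ is
therefore bounded away from zero on the compact subset where
$\|\nabla_1D_\psi\|\ge\varepsilon$. Hence $v^k\to0$. As $F$ is continuous,
Definition~\ref{def} gives $0\in\partial F(\phi^*)$. Under AC we have
$v^k=\nabla F(\phi^{k+1})$, so $\nabla F(\phi^*)=0$.
\end{proof}

\subsection{The two-component Gaussian mixture}
Let $g$ be the standard normal density and $0<\eta<1/2$. The model of
\cite[Sect.~3.2]{AB} is
\[
p_\phi(y)=\lambda g(y-\mu_1)+(1-\lambda)g(y-\mu_2),\qquad
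\phi=(\lambda,\mu_1,\mu_2)\in\Phi=[\eta,1-\eta]\times\mathbb{R}^2 .
\]
Assumption A2 requires $\Phi^0$ to avoid the faces $\lambda=\eta$ and
$\lambda=1-\eta$. With Proposition~\ref{prop:local} this need not be checked.

Let $\psi\ge0$ be continuous on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$. The
functions $h_i(1|\phi)=\lambda g(y_i-\mu_1)/p_\phi(y_i)$ and
$h_i(2|\phi)=1-h_i(1|\phi)$ are positive and locally Lipschitz on $\Phi$. So
$D_\psi$ is a finite sum of continuous functions, which gives B2. Since
$\psi(t)=o(|t-1|)$ and
$h_i(x|\alpha)/h_i(x|\phi^*)=1+O(\|\alpha-\phi^*\|)$, B3 holds at every
$\phi^*\in\Phi$. Finally, $\Phi$ is closed, so it contains all limit points.

\begin{conclusion}
In this model, if $F$ is lower semicontinuous, every limit point $\phi^*$ of a
sequence generated by \eqref{eq:algo} is Fr\'echet stationary on $\Phi$. If $F$
is differentiable at $\phi^*$, its partial derivatives in $\mu_1$ and $\mu_2$
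vanish there. Its partial derivative in $\lambda$ is zero if
$\eta<\lambda^*<1-\eta$, nonnegative if $\lambda^*=\eta$, and nonpositive if
$\lambda^*=1-\eta$.
\end{conclusion}

\section{Conclusions and perspectives}
The stationarity theorem of Al Mohamad and Broniatowski follows from inequality
\eqref{eq:key} and the set \eqref{eq:U}. The argument does not address
convergence of the whole sequence $(\phi^k)_k$. The bound in Corollary~\ref{cor}
is a covering number, so estimating the size of the sets \eqref{eq:U} in a given
mixture model would make it explicit.

\end{document}
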